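\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[boxed,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

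\title{\bf Counting the Non-Gaussian Components:\\ Exact Tests and Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observed $p$-variate vectors are assumed to be unknown linear mixtures of $d$ signals and $p-d$ components of Gaussian noise. We consider inference on $d$, for which the existing theory is asymptotic, keeps $p$ fixed and is tied to particular estimates. We add artificial Gaussian variables to the data, let an arbitrary algorithm extract $k+1$ components, and refer their smallest canonical correlation with the original variables to a beta distribution. This test of $d\le k$ keeps its level in finite samples for all signals, including dependent and deterministic ones. The main result is that such tests form a complete class on the exponential scale. When $p$ is proportional to the sample size, every family of noisy signals that some affine invariant test detects at an exponentially small level is also detected, at such a level, by one of our tests. Strong evidence for $k+1$ signals therefore exists only when $k+1$ signal directions can be found. For independent components the optimality holds at every fixed level: a single confidence bound, which does not use the signal distributions, reaches the largest dimension that any invariant procedure can certify.
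\end{abstract}

\section{INTRODUCTION}

\subsection{The unknown dimension of the signal subspace}

Consider observations of the form
\begin{equation}\label{eq:model}
x_i=\mu+\Omega\begin{pmatrix}s_i\\ g_i\end{pmatrix},\qquad i=1,\ldots,n,
\end{equation}
where $\Omega\in\RR^{p\times p}$ is an unknown invertible matrix, $s_i\in\RR^d$ contains the signals and $g_i\in\RR^{p-d}$ is standard Gaussian noise. This is the model of \textit{non-Gaussian component analysis} \citep{blanchard}. \citet{vno} took the signals to be mutually independent, estimated them by \textit{projection pursuit} with a combination of squared skewness and kurtosis, and derived the limiting distributions of the estimates for known $d$. For unknown $d$ they suggested a sequential Monte Carlo test and left its justification open. They also applied it to mixtures of images, whose pixels are not a random sample.

The hypothesis $H_k:d\le k$ is difficult to test because it leaves $k$ signals unspecified. If they are weak, or if the algorithm stops at a local maximum, part of them remains in the estimated noise subspace and may be counted again. If $p$ is comparable to $n$, even pure noise has clearly non-Gaussian projections \citep{bkn}. Since a signal can be arbitrarily close to Gaussian, the most one can ask for is a lower confidence bound for $d$. This paper asks whether such a bound can be valid without assumptions on the signals, and how large it can be.

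\subsection{Earlier work}

\citet{notv} gave asymptotic and bootstrap tests for $d$ based on the eigenvalues of a matrix of fourth moments, and \citet{rn} extended the bootstrap test to other pairs of scatter matrices. \citet{jrm} proposed a resampling test for components estimated by projection pursuit. The theory available for these tests concerns random samples with $p$ fixed and $n\to\infty$. We know of no earlier test for $d$ with a finite-sample guarantee, or of an optimality result among all invariant tests. Work in high dimensions has concentrated on estimation with a known number of components, see \citet{ay} and \citet{ddw}.

The idea of determining a dimension by adding noise variables is due to \citet{ll}, who obtained consistent estimates from the eigenvectors of an augmented matrix. Artificial variables also calibrate variable selection \citep{bc}, and spherical symmetry has long been used to obtain exact tests for data-dependent scores \citep{lauter}. Our test combines these ideas with the rotational symmetry of the noise, which \citet[Theorem 6.1]{vno} used to study their estimates.

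\subsection{Testing with artificial noise}

Suppose that Gaussian variables are added to the data and that all variables are then mixed, so that no algorithm can tell the artificial noise from the real noise. A component that contains no signal must load on the artificial variables by a random amount whose distribution is known. Under $H_k$, any $k+1$ components have a linear combination that contains no signal. This gives an \textit{augmentation test} that is exact, in the sense that its level holds in finite samples, whatever the signals and the algorithm are (Theorem~\ref{theo:exact}).

The test can reject only by exhibiting $k+1$ signal directions, and one might expect a likelihood ratio or some other global statistic to do better. Theorem~\ref{theo:complete} shows that on the exponential scale it cannot. That theorem assumes neither independence nor any distribution for the signals, apart from a small white noise part. Theorem~\ref{theo:ic} removes the restriction to the exponential scale for independent components.

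One of our tools is a variational formula of a type known for spiked matrices and generalized linear models with product priors \citep{miolane,bkmmz}. We need it for arbitrary priors. Our proof adds one measurement at a time, as in \citet{rp}, and uses a maximum principle from the Hamilton--Jacobi method described by \citet{dm}.

\subsection{The structure of the paper}

Sections~\ref{sec:nota} and~\ref{sec:model} contain the notation and the model. The test is defined in Section~\ref{sec:exact}, the completeness theorem is given in Section~\ref{sec:complete}, and independent components are treated in Section~\ref{sec:ic}. Section~\ref{sec:disc} discusses the limitations of the results. All proofs are in the Appendix.

\section{NOTATION}\label{sec:nota}

\subsection{Matrices and subspaces}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\op}$ for the operator norm and $\preceq$ for the Loewner order. A \textit{frame} is a matrix with orthonormal columns. The orthogonal projection onto a subspace $\cV$ is $P_{\cV}$, and $\cV\ominus\cS$ is the orthogonal complement of $\cS$ in $\cV$. The centered vectors of $\RR^n$ form a space of dimension $N:=n-1$.

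\subsection{Distributions}

Relative entropy is denoted by $\KL(\cdot\,\|\,\cdot)$. For a random matrix $A$, $D(A)$ is the relative entropy of its law with respect to the standard Gaussian law. For a random subspace $\cV$, $D(\cV)$ is taken with respect to the uniform law on subspaces of the same dimension. For a standardized variable $s$ with law $f$, we let $I_f(r)$ be the mutual information between $s$ and $\sqrt r\,s+\xi$, where $\xi$ is an independent standard Gaussian variable.

\section{SIGNAL SEPARATION MODEL}\label{sec:model}

\subsection{The model and its assumptions}

Let $X\in\RR^{n\times p}$ and $S\in\RR^{n\times d}$ have the rows $x_i^T$ and $s_i^T$. The \textit{data space} $\cV$ and the \textit{signal space} $\cS\subset\cV$ are the spans of the centered columns of $X$ and $S$. Validity requires only the following.

\begin{assumption}\label{as:basic}
The vectors $g_1,\ldots,g_n$ are independent, standard Gaussian and independent of $S$, and $\dim\cS=d$.
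\end{assumption}

If the centered data are rank deficient we agree not to reject, so that the last condition is harmless. Power is studied under either of two further assumptions.

\begin{assumption}\label{as:noisy}
$S=\Theta+\Xi$, where $\Xi$ is a standard Gaussian matrix and $\Theta\in\RR^{n\times d}$ is a deterministic matrix with $\|\Theta\|_{\op}\le L\sqrt n$.
\end{assumption}

\begin{assumption}\label{as:ic}
The entries of $S$ are independent. Those in column $j$ have a fixed standardized non-Gaussian law $f_j$ with a finite fourth moment.
\end{assumption}

Scales are absorbed in $\Omega$, so Assumption~\ref{as:noisy} says only that each signal contains a share of white noise, which may be small. The columns of $\Theta$ can be images, time series or cluster labels, related to each other in any way. Assumption~\ref{as:ic} is the model of \citet{vno}.

\subsection{Invariant tests and extractors}

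Two data matrices of full rank differ by an affine transformation of the variables exactly when they have the same data space. An \textit{affine invariant} procedure is thus a possibly randomized function of $\cV$. Let $\cV^+$ be the data space after $\ell\ge1$ independent standard Gaussian columns have been appended to $X$, where $p+\ell\le N$.

\begin{definition}
An extractor of order $k+1$ is a possibly randomized rule that maps $\cV^+$ to a $(k+1)$-dimensional subspace $\cE\subset\cV^+$. The signal content of a subspace $\cE$ is
\[
\rho(\cE):=\min_{v\in\cE,\ \|v\|=1}\|P_{\cS}v\|^2 .
\]
\end{definition}

The scores of $k+1$ components from any affine equivariant method define an extractor. So do those of any other method, with any initial values and stopping rule, if the augmented data are first standardized and multiplied by a uniformly random orthogonal matrix. The signal content is positive when every linear combination of the extracted components is correlated with the signals.

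\section{AN EXACT TEST FOR THE DIMENSION}\label{sec:exact}

For $0\le k<p$ and an extractor of order $k+1$, define
\[
T_k:=\max_{v\in\cE,\ \|v\|=1}\|v-P_{\cV}v\|^2,\qquad
\hat\alpha_k:=B_{\ell/2,\,(p-k)/2}(T_k),
\]
where $B_{a,b}$ is the beta distribution function. Thus $1-T_k$ is the smallest squared canonical correlation between the extracted components and the original variables. The \textit{augmentation test} rejects $H_k$ when $\hat\alpha_k\le\alpha$, and Algorithm~\ref{algo} applies it sequentially.

\begin{algorithm}[ht]
Append $\ell$ standard Gaussian columns to $X$\;
Standardize the augmented data and rotate them at random\;
\For{$k\in\{0,\ldots,p-1\}$}{
Extract $k+1$ components from the rotated data\;
Compute $T_k$ and $\hat\alpha_k$\;
\If{$\hat\alpha_k>\alpha$}{\Return $\hat d=k$}
}
\Return $\hat d=p$
\caption{Lower confidence bound for the dimension $d$\label{algo}}
\end{algorithm}

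\begin{theorem}\label{theo:exact}
Let Assumption~\ref{as:basic} hold. For all $n,p,\ell$ with $p+\ell<n$ and all extractors:
\begin{enumerate}
\item[(i)] If $d\le k$, then $\PP(\hat\alpha_k\le\alpha)\le\alpha$. Consequently $\PP(\hat d\le d)\ge1-\alpha$.
\item[(ii)] For all $d$ and $k$,
\[
\E\Big(\frac{p+\ell-d}{\ell}\,T_k-1+\rho(\cE)\Big)^2\le\frac{2(k+1)^2}{\ell}.
\]
\item[(iii)] If $d$ and $k$ are fixed, $\ell\to\infty$ and $\PP(\rho(\cE)\ge\rho_0)\to1$ for some $\rho_0>0$, then $\hat\alpha_k=O_P(1/\ell)$.
\end{enumerate}
\end{theorem}

A poor algorithm can therefore cost power but cannot inflate the level. By part (ii), the statistic also estimates the signal content of the extracted components, although the signals are never observed. With a deflation-based method all the tests are computed from a single run.

In the classical setting one artificial variable is enough, and the bound is not conservative in the limit.

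\begin{theorem}\label{theo:fixed}
Let Assumptions~\ref{as:basic} and~\ref{as:ic} hold with $d<p$ and $\ell\ge1$ fixed. Extract mutually orthogonal components by successive global maximization of the sample version of
\[
G=w\,(\text{skewness})^2+(1-w)\,(\text{excess kurtosis})^2,\qquad w\in[0,1],
\]
and assume that $G>0$ for each signal. Then $\PP(\hat d<d)\to0$ and $\PP(\hat d=d)\to1-\alpha$ as $n\to\infty$.
\end{theorem}

\section{COUNTING THE SIGNALS AND FINDING THEM}\label{sec:complete}

From now on $d$ is fixed and $p/n\to\gamma\in(0,1)$. The size of a test of $H_k$ is its largest rejection probability under Assumption~\ref{as:basic} with at most $k$ signals. The following is our main result.

\begin{theorem}\label{theo:complete}
Let Assumptions~\ref{as:basic} and~\ref{as:noisy} hold with $k<d$ and $L$ fixed, and let $\cA_n$ be arbitrary sets of matrices $\Theta$. The following statements are equivalent.
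\begin{enumerate}
\item[(a)] For some $c,\varepsilon>0$ and all large $n$, there is an affine invariant test of $H_k$ with size at most $e^{-cn}$ and power at least $\varepsilon$ throughout $\cA_n$.
\item[(b)] For some $\delta,\rho_0>0$ and every sequence $\ell\le\delta n$, there are extractors of order $k+1$ with
\[
\inf_{\Theta\in\cA_n}\PP_\Theta\big(\rho(\cE)\ge\rho_0\big)\to1 .
\]
\item[(c)] For some $c'>0$, there are augmentation tests of $H_k$ at level $e^{-c'n}$ whose power tends to one uniformly on $\cA_n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:complete}
Take any affine invariant tests of $H_k$ with exponentially small size, any $\alpha\in(0,1)$ and any $\ell\to\infty$ with $\ell=o(n)$. There are augmentation tests at level $\alpha$ whose power is at least that of the given tests minus $o(1)$, uniformly over all $\Theta$ in Assumption~\ref{as:noisy}.
\end{corollary}

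The substance of the theorem is that (a) implies (b). To describe the proof, put a prior on $\cA_n$. The divergence $D(\cV)$ of the data from pure noise is then approximately the maximum of a function of a $d\times d$ matrix $R\succeq0$, and the signal directions in the range of the maximizer can be found. If the maximizer had rank at most $k$, the other signals could be replaced by noise without reducing $D(\cV)$. A monotonicity property of the likelihood shows that the two models would then be close to each other in relative entropy. One of them satisfies $H_k$, and this contradicts (a).

\begin{remark}
Statement (b) does not follow from the mere existence of a consistent test. Take $d=1$, $k=0$ and $\Theta=n^{3/8}e$ for a fixed centered unit vector $e$. The statistic $\|P_{\cV}e\|^2$ has fluctuations of order $n^{-1/2}$ and is shifted by order $n^{-1/4}$, so it gives a consistent test. However, the event $\rho(\cE)\ge\rho_0$ has exponentially small probability when $\Theta=0$. Since $D(S)=o(n)$, its probability tends to zero for the given $\Theta$ as well.
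\end{remark}

\section{OPTIMALITY FOR INDEPENDENT COMPONENTS}\label{sec:ic}

For independent components the comparison can be made at an ordinary level $\alpha$. For a standardized non-Gaussian law $f$, define the critical ratio
\[
\gamma(f):=\sup\Big\{t\in(0,1):\ \frac{1-t}{2}\log\Big(1+\frac r{1-t}\Big)>I_f(r)\ \text{ for some } r>0\Big\}.
\]
It is positive because $I_f(r)<\frac12\log(1+r)$. If $f$ has finite differential entropy and a finite fourth moment, then $\gamma(f)<1$. This follows from $2I_f'(r)\ge1-r\,\E s^4$ for small $r$ and from the entropy power inequality for the remaining $r$. Let
\[
d^*:=\#\{j:\gamma<\gamma(f_j)\}.
\]

\begin{theorem}\label{theo:ic}
Let $p/n\to\gamma\in(0,1)$, $\ell\to\infty$ and $\ell=o(n)$. There are extractors, depending on neither $d$ nor $f_1,\ldots,f_d$, such that the following holds under Assumptions~\ref{as:basic} and~\ref{as:ic}.
\begin{enumerate}
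\item[(i)] The bound of Algorithm~\ref{algo} satisfies $\PP(\hat d\ge d^*)\to1$, both for fixed $\alpha$ and for $\alpha=\ell^{-1/2}$.
\item[(ii)] Suppose that each of the other $d-d^*$ signals has $\gamma(f_j)<\gamma$ and finite differential entropy. Replacing these signals by Gaussian noise changes the law of $\cV$ by $o(1)$ in total variation. Hence every affine invariant lower confidence bound $\tilde d$ with pointwise asymptotic coverage at least $1-\alpha$ satisfies
\[
\limsup_{n\to\infty}\PP(\tilde d>d^*)\le\alpha ,
\]
and the choice $\alpha=\ell^{-1/2}$ gives $\PP(\hat d=d^*)\to1$.
\end{enumerate}
\end{theorem}

The competitor in part (ii) may be designed for the true signal distributions, and it only needs to be asymptotically valid for independent components. Even so, it exceeds $\hat d$ no more often than it is allowed to be wrong. Finite-sample validity for all signals and adaptation to unknown distributions thus have no asymptotic cost. The theorem covers the uniform, exponential and Laplace signals and the normal mixtures considered by \citet{vno}, as well as signals whose skewness and excess kurtosis both vanish.

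\section{DISCUSSION}\label{sec:disc}

We have given a lower confidence bound for the number of signals that can be attached to any separation algorithm and is valid for all signals. It replaces the Monte Carlo calibration of \citet{vno}, whose own level we have not analyzed. The optimality results reduce the construction of good tests for the dimension to the construction of good estimates of the signals.

The extractors in Theorems~\ref{theo:complete} and~\ref{theo:ic} come from a minimax argument and search through exponentially long lists. They establish what is statistically possible and are not practical algorithms. There is evidence that polynomial-time methods can need $n$ of order $p^2$ in related problems \citep{ddw,ay}. The test itself adds only a canonical correlation analysis to the cost of the algorithm used. Its outcome depends on the artificial variables, and its validity rests on the noise being Gaussian and independent over the observations.

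It remains open whether Theorem~\ref{theo:complete} holds without the white noise part of Assumption~\ref{as:noisy} or with growing $d$, and how large $c'$ can be in terms of $c$. The choice of $\ell$ in small samples also deserves a numerical study.

\appendix

\section{APPENDIX}

\subsection{Proofs of Section \ref{sec:exact}}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Condition on $S$. The joint law of the nested spaces $\cV\ominus\cS\subset\cV^+\ominus\cS$ is invariant under all rotations of the centered vectors that fix $\cS$. Hence, given $S$ and $\cV^+$, the space $\cH:=\cV^+\ominus\cV$ is a uniform $\ell$-dimensional subspace of $\cV^+\ominus\cS$, which has dimension $\nu:=p+\ell-d$. This remains true given $\cE$. Note that $v-P_{\cV}v=P_{\cH}v$ for $v\in\cV^+$.

(i) By regarding $k-d$ noise variables as signals, we may assume $d=k$. As $\dim\cE>\dim\cS$, we can choose a unit vector $v\in\cE$ orthogonal to $\cS$ as a function of $(\cE,\cS)$. Then $T_k\ge\|P_{\cH}v\|^2$, and the right side has the distribution $\mathrm{Beta}(\ell/2,(p-k)/2)$. Finally, $\hat d>d$ implies $\hat\alpha_d\le\alpha$.

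(ii) Let $E$ be a frame spanning $\cE$. Write $(I-P_{\cS})E=OK$, where $O$ is a frame in $\cV^+\ominus\cS$ with at most $k+1$ columns. Then $\|K\|_{\op}^2=1-\rho(\cE)$ and $T_k=\|K^TO^TP_{\cH}OK\|_{\op}$. The matrix $O^TP_{\cH}O$ has mean $(\ell/\nu)I$, and each of its entries has variance at most $2\ell/\nu^2$. The claim follows.

(iii) By (ii), with probability tending to one $T_k$ is less than $1-\rho_0/2$ times the mean of the reference beta distribution. The squared coefficient of variation of that distribution is at most $2/\ell$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fixed}]
By equivariance let $\Omega=I$. Additivity of cumulants and the Cauchy--Schwarz inequality give $G(u)\le\sum_{j\le d}u_j^4G(e_j)$ for unit vectors $u$, as in the proof of Theorem 4.1 of \citet{vno}. On any coordinate subspace containing a signal axis, all maximizers are therefore signal axes. The sample index converges to $G$ uniformly and almost surely. By induction, every limit point of the first $d$ directions consists of the $d$ signal axes, up to signs and order.

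Writing $\cE_j$ for the span of the first $j$ components, we get $\rho(\cE_d)\to1$. For $k<d$ this gives $T_k\le1-\rho(\cE_d)\to0$. For $k=d$, take a unit vector $v\in\cE_{d+1}$ orthogonal to $\cS$. It is asymptotically orthogonal to $\cE_d$, and $P_{\cH}$ tends to zero on $\cE_d$. Thus $T_d=\|P_{\cH}v\|^2+o_P(1)$, and $\hat\alpha_d$ is asymptotically uniform.
\end{proof}

\subsection{Some notation and an auxiliary experiment}

We identify the centered vectors with $\RR^N$ and use $S$ and $\Theta$ also for their centered versions. Let $U:=S(S^TS)^{-1/2}$, a frame spanning $\cS$. In this subsection $U$ has an arbitrary law $\pi$, called the prior.

Given $U$, the space $\cV^\perp$ is uniform among the subspaces of $\cS^\perp$ of dimension $m=N-p$. Let the rows of $O$ be a uniformly chosen orthonormal basis of $\cV^\perp$, and let $W$ be an independent $m\times m$ Wishart matrix with $N-d$ degrees of freedom. Given $U$, the rows of $A^0:=W^{1/2}O$ are independent with the law $N(0,I-UU^T)$. This is a negatively spiked Wishart model, cf.\ \citet{bkw}. Fix $\beta\in[1/2,1)$ and set
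\[
A:=\sqrt\beta\,A^0+\sqrt{1-\beta}\,G,
\]
with $G$ standard Gaussian. The rows of $A$ have the law $N(0,I-\beta UU^T)$ given $U$. Both matrices are generated from $\cV$ alone, and
\begin{equation}\label{eq:dpi}
D(A)\le D(A^0)=D(\cV)+O(1).
\end{equation}
The last term is the relative entropy between Wishart laws with $N-d$ and $N$ degrees of freedom. By Bartlett's decomposition it is a sum of $m$ terms of order $1/p$.

Now let $A_m$ consist of any number $m$ of such rows. For a $d\times d$ matrix $R\succeq0$, introduce the side information $Y_R:=\sqrt N\,UR^{1/2}+\Xi'$, with $\Xi'$ standard Gaussian. The density of $(A_m,Y_R)$ relative to the standard Gaussian law is
\begin{equation}\label{eq:Z}
Z(m,R)=(1-\beta)^{-md/2}\int\exp\Big\{-\frac{\beta\|A_mU'\|^2}{2(1-\beta)}+\sqrt N\langle Y_R,U'R^{1/2}\rangle-\frac N2\tr R\Big\}\,d\pi(U').
\end{equation}
Put $F(m,R):=\E\log Z(m,R)=D(A_m,Y_R)$ and
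\begin{gather*}
M:=\E(U\mid A_m,Y_R),\qquad Q:=M^TM,\qquad \bar Q(m,R):=\E Q,\\
\Gamma:=\E\big((U-M)(U-M)^T\mid A_m,Y_R\big).
\end{gather*}
We use the following standard facts on Gaussian channels \citep{pp,rpd}. The function $F(m,\cdot)$ is convex and continuously differentiable on the cone $R\succeq0$, and
\begin{equation}\label{eq:immse}
\nabla_RF=\frac N2\bar Q,\qquad
\frac{d^2}{dt^2}F(m,R+tI)\Big|_{t=0+}=\frac{N^2}2\,\E\|\Cov(\mathrm{vec}\,U\mid A_m,Y_R)\|^2 .
\end{equation}
Moreover $0\preceq Q\preceq I$, and $\bar Q$ is nondecreasing in $R$.

The increment $\Delta(m,R):=F(m+1,R)-F(m,R)$ is the expected divergence from the standard Gaussian law of the conditional law of the next row. By convexity of relative entropy and exchangeability of the rows, it is bounded and nondecreasing in $m$.

Define the convex functions
\[
\Psi(Q):=-\tfrac12\log\det(I-\beta Q)-\tfrac\beta2\tr Q,\qquad
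\Psi^*(\Lambda):=\tfrac1{2\beta}\tr\Lambda-\tfrac12\log\det(I+\Lambda/\beta),
\]
and let $q(\Lambda):=2\nabla\Psi^*(\Lambda)=\beta^{-1}\Lambda(\beta I+\Lambda)^{-1}$. Then $\Psi(Q)+\Psi^*(\Lambda)\ge\langle Q,\Lambda\rangle/2$, with equality at $Q=q(\Lambda)$. Finally, set
\[
c_\tau(R):=\tau\Psi^*(NR/\tau),\qquad \Phi_m(R):=F(0,R)-c_m(R).
\]
With $\Lambda=NR/\tau$ we have
\begin{equation}\label{eq:c}
\nabla c_\tau(R)=\tfrac N2q(\Lambda),\qquad \partial_\tau c_\tau(R)=-\Psi(q(\Lambda)),
\end{equation}
and the Hessian of $c_\tau$ is $O(N^2/\tau)$. Since $F(j,R)-F(j,0)\le\frac N2\tr R$ and $\beta<1$, the function $F(j,\cdot)-c_\tau$ falls below its value at zero once $\|\Lambda\|$ exceeds a constant. All its maxima below are therefore attained in a bounded set.

Constants $C$ may depend on $d,\gamma,\beta,L$ and on a bound for the matrices $R$ involved, but never on the prior.

\begin{lemma}\label{lem:lip}
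Let $Z$ be defined by any prior, and let the data be generated from a fixed frame $U$, with $m\le N$. Then $\log Z(m,R)$ has variance at most $CN$, and its mean is a $CN$-Lipschitz function of $U$ bounded by $CN$. Furthermore, the values of $F(m,0)$ for two coupled random frames $U,U'$ differ by at most $CN\,\E\|U-U'\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:Z}, $|\log Z|\le C(N+\|A_m\|_{\op}^2+\|Y_R\|^2)$, and the gradients of $\log Z$ in $A_m$ and $Y_R$ have norms at most $C\|A_m\|_{\op}$ and $C\sqrt N$. Write $A_m=G'(I-bUU^T)$ with $b=1-\sqrt{1-\beta}$ and $G'$ standard Gaussian. The first claims follow from $\E\|G'\|_{\op}^2\le CN$ and the Gaussian Poincar\'e inequality. For the last one, Gibbs' inequality shows that $F(m,0)$ can only decrease if its log-likelihood is replaced by that of the other prior. The Lipschitz bound then applies.
\end{proof}

\begin{lemma}\label{lem:incr}
We have $\Delta(m,R)\ge\Psi(\bar Q)$. If $\E\|\Gamma\|\to0$, then $\Delta(m,R)=\E\Psi(Q)+o(1)$ and $\E\|U^TM-Q\|^2\to0$.
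\end{lemma}

\begin{proof}
Condition on $(A_m,Y_R)$. Let $z$ be the density of the next row and $z_0$ the density of $N(0,I-\beta MM^T)$, both relative to the standard Gaussian law. The next row has covariance $I-\beta MM^T-\beta\Gamma$, and $\log z_0$ is a constant minus a nonnegative quadratic form. Thus
\[
\int z\log z\ge\int z\log z_0\ge\int z_0\log z_0=\Psi(Q).
\]
Jensen's inequality gives the first claim.

For $N\times d$ contractions $U_1,U_2$, the inner product of the densities of $N(0,I-\beta U_iU_i^T)$ in the Gaussian $L^2$ space is $\det(I-\beta^2U_1^TU_2U_2^TU_1)^{-1/2}$. This is a Lipschitz function of $U_1^TU_2$. Independent draws $U,U'$ from the posterior satisfy, conditionally,
\[
\E\|U^TM-Q\|^2=\tr(MM^T\Gamma),\qquad \E\|U^TU'-Q\|^2=2\tr(MM^T\Gamma)+\|\Gamma\|^2 .
\]
Both are at most $C\|\Gamma\|$. Expanding the square now gives $\int(z-z_0)^2\le C\|\Gamma\|^{1/2}$. The densities are bounded by $(1-\beta)^{-d/2}$, and $x\log x$ is uniformly continuous on bounded intervals, so the second claim follows.
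\end{proof}

Call a sequence of priors \textit{self-averaging} if $\E|\log Z(m,R)-F(m,R)|=o(N)$ uniformly over $m\le N$ and over bounded sets of $R$.

\begin{lemma}\label{lem:touch}
Let the priors be self-averaging. Let $c$ be a smooth function on the cone whose Hessian is $O(N)$ and whose gradient at each $R$ vanishes on $\ker R$. Suppose that $R$ maximizes $F(m,R_0+\cdot)-c$ over the cone, with $R_0\succeq0$ and $R$ bounded. Then, at $(m,R_0+R)$,
\[
\tfrac N2\bar Q=\nabla c(R),\qquad \Delta=\Psi(\bar Q)+o(1),\qquad U^TM=\bar Q+o_P(1),
\]
uniformly over such choices and over $m\le N$.
\end{lemma}

\begin{proof}
Let $K:=\nabla c(R)-\frac N2\bar Q$. Adding nonnegative matrices to $R$ shows that $K\succeq0$. Rescaling $R$ shows that $\langle K,R\rangle=0$, so $K$ vanishes on the range of $R$. Its quadratic form is nonpositive on $\ker R$. Hence $K=0$. With $R_1:=R_0+R$, maximality gives
\begin{equation}\label{eq:touch}
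F(m,R_1+B)-F(m,R_1)\le\tfrac N2\langle\bar Q,B\rangle+CN\|B\|^2,\qquad B\succeq0 .
\end{equation}
Taking $B=tI$ with $t\downarrow0$ and using \eqref{eq:immse}, we obtain $\E\|\Gamma\|^2\le C/N$.

The side information for $R_1+B$ is equivalent to $Y_{R_1}$ together with a further observation $Y_B$ with independent noise. With this coupling, the conditional mean of $\log Z(m,R_1+B)-\log Z(m,R_1)$ given $(A_m,Y_{R_1})$ is the divergence of the conditional law of $Y_B$ from the standard Gaussian law. It is at least half the squared norm of the conditional mean of $Y_B$, that is, $\frac N2\langle Q,B\rangle$. Take $B=tww^T$ with $\|w\|=1$. Self-averaging and \eqref{eq:touch} yield
\[
\E\big(w^T(Q-\bar Q)w\big)_+\le Ct+o(1)/t .
\]
The variable $w^T(Q-\bar Q)w$ has mean zero and $t>0$ is arbitrary, so $\E\|Q-\bar Q\|\to0$. Lemma~\ref{lem:incr} completes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
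Let $m/N$ converge to a limit in $(0,1)$. For every prior and bounded $R,B\succeq0$,
\begin{equation}\label{eq:lower}
F(m,B)\ge F(0,R+B)-c_m(R)-C\sqrt N .
\end{equation}
For self-averaging priors, $F(m,0)=\max_{R\succeq0}\Phi_m(R)+o(N)$.
\end{lemma}

\begin{proof}
Put $\Lambda=NR/m$, $R_j(t)=B+(t+1-j/m)R$ and $g_j(t)=\langle\bar Q(j-1,R_j(t)),\Lambda\rangle$. Lemma~\ref{lem:incr} and convexity in $R$ give
\begin{align*}
F(j,R_j(t))-F(j-1,R_{j-1}(t))
&\ge\Psi\big(\bar Q(j-1,R_j(t))\big)-\tfrac12g_j(t+1/m)\\
&\ge-\Psi^*(\Lambda)-\tfrac12\big(g_j(t+1/m)-g_j(t)\big).
\end{align*}
As $g_j$ is bounded, the average of the last difference over $t\in[0,N^{-1/2}]$ is at most $C\sqrt N/m$. Sum over $j\le m$. The shift by $tR$ changes $F$ by at most $C\sqrt N$, and \eqref{eq:lower} follows.

For the upper bound, fix $\varepsilon>0$ and set
\[
\tau_j:=m-j+\varepsilon N,\qquad J_j:=\max_{R\succeq0}\{F(j,R)-c_{\tau_j}(R)\}.
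\]
Let $R$ attain $J_j$ and let $\Lambda=NR/\tau_j$, which is bounded. By Lemma~\ref{lem:touch} and \eqref{eq:c},
\[
\Delta(j-1,R)\le\Delta(j,R)=\Psi(q(\Lambda))+o(1),\qquad
c_{\tau_j}(R)-c_{\tau_j+1}(R)=\Psi(q(\Lambda))+o(1),
\]
uniformly in $j$. Using the same $R$ in $J_{j-1}$ gives $J_j-J_{j-1}\le o(1)$. Therefore
\[
F(m,0)\le J_m\le J_0+o(N)\le\max\Phi_m+C\varepsilon N+o(N),
\]
where the last step uses \eqref{eq:c}. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:complete}}

Call a sequence $\cP_N$ of families of laws of $U$ \textit{concentrated} if $\Var h(U)\to0$ uniformly over $\cP_N$ and over 1-Lipschitz functions $h$. The next lemma constructs the extractors.

\begin{lemma}\label{lem:find}
Let $\cP_N$ be concentrated and $m=N-p$. Suppose that, for some $\beta<1$, some $c>0$ and all large $N$, every finite mixture of members of $\cP_N$ satisfies
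\begin{equation}\label{eq:gap}
F(m,0)\ge\max_{\rank R\le k}\Phi_m(R)+cN .
\end{equation}
Then there are $\delta,\rho_0>0$ such that, for every $\ell\le\delta n$, some extractor of order $k+1$ has $\PP(\rho(\cE)\ge\rho_0)\to1$ uniformly over $\cP_N$.
\end{lemma}

\begin{proof}
The increments $\Delta$ are bounded and $\Phi_m$ is nondecreasing in $m$. For small $\delta$, \eqref{eq:gap} therefore holds with $c/2$ at $m_1:=m-\lceil3\delta N\rceil$. From $\cV^+$ we can generate $A_{m_1}$ and $\lfloor\delta N\rfloor$ further rows.

\textit{Step 1: finding the signals with a little side information.} Consider a self-averaging sequence of mixtures. Let $R_*$ maximize $\Phi_{m_1}$ and put $Q_*:=q(NR_*/m_1)$. The function $\Phi_{m_1}$ is $CN$-Lipschitz. By Lemma~\ref{lem:var} and \eqref{eq:gap}, $R_*$ is thus bounded away from the matrices of rank at most $k$. Hence $Q_*$ has $k+1$ eigenvalues above a constant $2b>0$ that does not depend on the mixtures. Let the frame $O_*$ contain the corresponding eigenvectors.

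Lemma~\ref{lem:touch} gives $\bar Q(0,R_*)=Q_*$. By Lemma~\ref{lem:var} and convexity, for bounded $B\succeq0$,
\begin{align*}
\tfrac N2\langle\bar Q(m_1,B),B\rangle&\ge F(m_1,B)-F(m_1,0)\\
&\ge F(0,R_*+B)-F(0,R_*)-o(N)\ge\tfrac N2\langle Q_*,B\rangle-o(N).
\end{align*}
Fix a small $h>0$. Taking $B=hww^T\preceq hI$ for unit vectors $w$ shows that $\bar Q(m_1,hI)\succeq Q_*-o(1)I$.

Next let $R$ maximize $F(m_1,hI+R)-N\|R\|^2/h$, and set $R_1:=hI+R$. By Lemma~\ref{lem:touch}, $R=h\bar Q/4$, so that $hI\preceq R_1\preceq2hI$. The same lemma gives $U^TM=\bar Q(m_1,R_1)+o_P(1)$. With probability tending to one, all unit vectors $w$ in the span of $O_*$ then satisfy $w^TU^TMw\ge b$ and $\|Mw\|\le1$. The span of $MO_*$ thus has dimension $k+1$ and signal content at least $b^2$. Call such a subspace good.

\textit{Step 2: guessing the side information.} Given $U$, the density of $Y_{R_1}$ relative to the standard Gaussian law, evaluated at $Y_{R_1}$, is at most $e^{2dhN}$ with probability tending to one. Hence, with probability tending to one over $(U,A_{m_1})$, the values of the side information that lead to a good subspace have Gaussian measure at least $e^{-3dhN}$. Substitute $\lceil e^{4dhN}\rceil$ independent standard Gaussian matrices for $Y_{R_1}$. This produces, from $A_{m_1}$ alone, a list that contains a good subspace with probability tending to one.

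\textit{Step 3: arbitrary mixtures.} Let $\pi$ be any finite mixture, with likelihood ratio $Z$. Choose finite grids of points $(m'/N,R)$ that become dense in $[0,1]\times\{R\succeq0\}$. Group the members of the mixture according to their values of $N^{-1}\E\log Z$ on the grid, rounded to a precision that tends to zero. If the grid and the precision are refined slowly enough, there are at most $N$ groups by Lemma~\ref{lem:lip}. Groups of weight below $N^{-2}$ can be ignored.

Within any other group, $\log Z$ fluctuates by $o(N)$ in $L^1$ at the grid points, by Lemma~\ref{lem:lip} and concentration. The group's own likelihood ratio $Z'$ satisfies $Z'/Z\le N^2$ and $\E\log(Z'/Z)\ge0$ under its law. Hence $\E|\log Z'-\log Z|\le4\log N$. To pass to points off the grid, note that the negative part of a log-likelihood ratio has mean at most one under the law in its numerator. For $m'\le m''$ and $R'\preceq R''$ this gives
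\[
\E|\log Z'(m'',R'')-\log Z'(m',R')|\le C(m''-m')+\tfrac N2\tr(R''-R')+2 .
\]
Every sequence of these groups is therefore self-averaging. Joining their lists gives a list of length at most $e^{5dhN}$ that contains a good subspace with $\pi$-probability tending to one, uniformly in $\pi$.

\textit{Step 4: removing the prior.} Give a randomized rule producing such a list the payoff $\E\min\{1,b^{-2}\max\rho(\cE)\}$, the maximum being over the list. The rules form a convex set. For fixed $N$ their payoffs are equicontinuous in $U$, since the law of $A_{m_1}$ is continuous in $U$ in total variation. Up to an arbitrarily small error, $\cP_N$ can thus be replaced by a finite subfamily. The minimax theorem and Step 3 give one rule whose payoff tends to one uniformly over $\cP_N$. With probability tending to one, its list has a member with $\rho(\cE)\ge b^2/2$.

\textit{Step 5: choosing from the list.} For each candidate $\cE$, project the $\lfloor\delta N\rfloor$ unused rows onto $\cE$ and compute the largest eigenvalue of their second moment matrix. Its population value is $1-\beta\rho(\cE)$. The error exceeds $\beta b^2/8$ with probability at most $e^{-c_1N}$, where $c_1>0$ does not depend on $h$. Choose $h<c_1/(5d)$. By the union bound, the candidate with the smallest value has signal content at least $\rho_0:=b^2/4$ with probability tending to one. Since $\cS\subset\cV^+$, projecting it onto $\cV^+$ preserves its dimension and does not reduce its signal content.
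\end{proof}

The following two lemmas connect \eqref{eq:gap} with testing.

\begin{lemma}\label{lem:delete}
Let $\Theta$ in Assumption~\ref{as:noisy} be random with finitely many values, and let $O=O(\Theta)$ be a $d\times k$ frame. Let $\cV_0$ be the data space of the model with the $k$ signals $SO$ and $p-k$ noise variables. Then the marginal laws of $\cV$ and $\cV_0$ satisfy
\[
\KL(\cV\,\|\,\cV_0)\le D(\cV)-D(\cV_0)+C\sqrt N .
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Otherwise $SO$ is $\Theta_0:=\Theta O$ plus an independent standard Gaussian matrix. Given the span of a standard Gaussian $N\times p$ matrix, write its first $k$ columns in an orthonormal basis of that span. The result is a $p\times k$ matrix $K$ whose law is invariant under rotations from the left and does not depend on the span, and $\|K\|^2\sim\chi^2_{Nk}$. Define $z(B^TB):=\E e^{\langle B,K\rangle}$. The density of $\cV_0$ relative to the uniform law is
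\[
Z_0(\mathcal W)=\E\big[e^{-\|\Theta_0\|^2/2}\,z(\Theta_0^TP_{\mathcal W}\Theta_0)\big].
\]
We use this formula for subspaces $\mathcal W$ of any dimension.

If $B'^TB'\preceq B^TB$, then $B'$ is a contraction times $B$, and every contraction is an average of orthogonal matrices. By convexity $z$ is nondecreasing, so $Z_0$ is nondecreasing under inclusion. Also, $B\mapsto\log z(B^TB)$ is convex and lies between $0$ and $\sqrt{Nk}\,\|B\|+\|B\|^2/2$. It is therefore $C\sqrt N$-Lipschitz on $\|B\|\le L\sqrt{kn}$.

Let $\cV^-\subset\cV$ be spanned by $SO$ and the $p-d$ noise columns. Realize $\cV_0$ by adding $d-k$ new Gaussian columns to $\cV^-$. Let $\Theta'$ be drawn from the posterior of $\Theta_0$ given $\cV_0$, independently of everything else. Monotonicity and Jensen's inequality give
\[
\E\log Z_0(\cV)\ge\E\log Z_0(\cV^-)\ge\E\log Z_0(\cV_0)-C\sqrt N\,\E\|P_{\cV_0\ominus\cV^-}\Theta'\| .
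\]
As in the proof of Theorem~\ref{theo:exact}, given $SO$, $\cV_0$ and $\Theta'$, the space $\cV_0\ominus\cV^-$ is uniform of dimension $d-k$ in a space of dimension $p-k$. The last expectation is thus $O(1)$. Since $\KL(\cV\,\|\,\cV_0)=D(\cV)-\E\log Z_0(\cV)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $D(S)<\infty$ and $m=N-p$. There is a random matrix $S'$ such that
\[
D(\cV)-F(m,0)\le D(S)-D(S'),\qquad \E\|S-S'\|^2\le\big(C_0(1-\beta)+o(1)\big)\E\|S\|^2,
\]
where $C_0$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Generate $A^0$ and $A$ from $\cV$, and let $\cV':=\ker A$. Then $D(\cV')\le F(m,0)$. A unit vector $v\in\cV'$ satisfies $\sqrt\beta A^0v=-\sqrt{1-\beta}\,Gv$. Hence
\[
\|P_{\cV}-P_{\cV'}\|_{\op}^2\le2(1-\beta)\|G\|_{\op}^2/\lambda_{\min}(W).
\]
The last ratio is independent of $S$ and converges in probability to a finite constant. Rotating through the principal angles gives an orthogonal matrix $T$ with $T\cV=\cV'$ and $\|T-I\|_{\op}\le2\|P_{\cV}-P_{\cV'}\|_{\op}$. The matrix $S':=TS$ satisfies the second claim.

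Let $\nu_{\cV}$ be the conditional law of the signals given the data space when the signals are standard Gaussian. The chain rule gives
\[
D(S)=D(\cV)+\E\,\KL(\PP_{S\mid\cV}\|\nu_{\cV}),\qquad
D(S')\le D(\cV')+\E\,\KL(\PP_{S'\mid\cV'}\|\nu_{\cV'}).
\]
By convexity, the last term can only increase if we condition also on $\cV$ and $T$. It then equals $\E\,\KL(\PP_{S\mid\cV}\|\nu_{\cV})$, because $T$ is independent of $S$ given $\cV$ and maps $\nu_{\cV}$ to $\nu_{\cV'}$. Subtraction proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:complete}]
Clearly (c) implies (a). Assume (b) and take $\ell=\lfloor\delta n\rfloor$. The test that rejects when $T_k\le(1-\rho_0/2)\ell/(p+\ell)$ has power tending to one by Theorem~\ref{theo:exact}(ii). Its level is a beta tail probability, which is exponentially small. This proves (c).

Assume (a), and let $\cP_N$ consist of the laws of $U$ for $\Theta\in\cA_n$. With $\Sigma:=\Theta^T\Theta+NI$ we have $S^TS=\Sigma+O_P(\sqrt N)$. Thus
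\begin{equation}\label{eq:polar}
U=(\Theta+\Xi)\Sigma^{-1/2}+o_P(1),
\end{equation}
uniformly in $\Theta$. The first term is an $N^{-1/2}$-Lipschitz function of $\Xi$, so $\cP_N$ is concentrated. By Lemma~\ref{lem:find} it suffices to verify \eqref{eq:gap} for an arbitrary finitely supported prior on $\cA_n$.

Let $R$ maximize $\Phi_m$ among matrices of rank at most $k$, and let $O_1$ be a $d\times k$ frame whose span contains the range of $R$. Define $\cV_0$ as in Lemma~\ref{lem:delete}, with $O(\Theta)$ a frame spanning the columns of $\Sigma^{-1/2}O_1$. By \eqref{eq:polar}, the span of $SO$ has a frame equal to $UO_1+o_P(1)$. Apply \eqref{eq:dpi}, then Lemma~\ref{lem:lip}, and then \eqref{eq:lower} for the law of $UO_1$. This gives
\begin{equation}\label{eq:one}
D(\cV_0)\ge\Phi_m(R)-o(N).
\end{equation}

The density of $S$ relative to the standard Gaussian law is $\zeta(y)=\E e^{\langle\Theta,y\rangle-\|\Theta\|^2/2}$, and $\log\zeta$ is $L\sqrt{dn}$-Lipschitz. We have $D(S)=\E\log\zeta(S)$ and $D(S')\ge\E\log\zeta(S')$. Lemma~\ref{lem:smooth} therefore gives
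\begin{equation}\label{eq:two}
D(\cV)\le F(m,0)+C_1\sqrt{1-\beta}\,N+o(N),
\end{equation}
where $C_1$ does not depend on $\beta$.

The law of $\cV_0$ satisfies $H_k$. The test in (a) rejects with probability at most $e^{-cn}$ under it, and with probability at least $\varepsilon$ under the law of $\cV$. By data processing, Lemma~\ref{lem:delete}, \eqref{eq:one} and \eqref{eq:two},
\[
\varepsilon cn-\log2\le\KL(\cV\,\|\,\cV_0)\le F(m,0)-\Phi_m(R)+C_1\sqrt{1-\beta}\,N+o(N).
\]
All errors are uniform in the prior. Choosing $\beta$ with $C_1\sqrt{1-\beta}<\varepsilon c/2$ proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
Let $\cA_n$ be the set on which the given test has power at least $\varepsilon$. Theorems~\ref{theo:complete} and~\ref{theo:exact}(iii) give augmentation tests whose power tends to one uniformly on $\cA_n$. Let $\varepsilon$ tend to zero sufficiently slowly.
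\end{proof}

\subsection{Proofs of Section \ref{sec:ic}}

We first check that the preceding results apply. Under Assumption~\ref{as:ic}, viewing $U$ as an $n\times d$ matrix, $\E\|U-S/\sqrt n\|^2\to0$ uniformly over laws with fourth moments at most $K$.

These laws form a concentrated family. Indeed, let $h$ be 1-Lipschitz. The set on which $h(S/\sqrt n)$ is at most its median and $\sum_i\|s_i\|^4\le4d^2Kn$ has probability at least $1/4$. By the bounded differences inequality, with probability tending to one $S$ differs from a point of this set in at most $n^{2/3}$ rows. By the Cauchy--Schwarz inequality, its squared distance from that point is $O_P(n^{5/6})$. The same argument applies to $-h$.

For random matrices $B,B'$, the mutual informations in additive standard Gaussian noise differ by at most
\begin{equation}\label{eq:w2}
\big(\|B\|_{L^2}+\|B'\|_{L^2}\big)\|B-B'\|_{L^2}.
\end{equation}
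This follows by differentiating along $B_t=B+t(B'-B)$, where the derivative is $\E\langle B'-B,\,B_t-\E(B_t\mid B_t+\Xi')\rangle$. Let $I(R)$ be the mutual information between a row $s$ of $S$ and $R^{1/2}s+\xi$, and let $a:=1-\gamma$. By \eqref{eq:w2}, $\Phi_{N-p}/N$ converges uniformly on bounded sets to
\[
\phi_\beta(R):=\frac a2\log\det\Big(I+\frac R{a\beta}\Big)-\frac{1-\beta}{2\beta}\tr R-I(R).
\]

The next lemma plays the role of the contrast inequalities of \citet{vno}. A related reduction for the spiked Wigner model was obtained by other means by \citet{bkr}.

\begin{lemma}\label{lem:diag}
For every $R\succeq0$ there is a diagonal $\tilde R\succeq0$ with $\rank\tilde R\le\rank R$ and $\phi_\beta(\tilde R)\ge\phi_\beta(R)$.
\end{lemma}

\begin{proof}
As $\phi_\beta$ is additive over diagonal blocks, by induction it suffices to split off the last coordinate. Using the Schur complement, write
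\[
R=\begin{pmatrix}B+bb^T&eb\\ eb^T&e^2\end{pmatrix},\quad
R'=\begin{pmatrix}B+bb^T/\lambda&0\\0&0\end{pmatrix},\quad
R''=\begin{pmatrix}B&0\\0&e^2/(1-\lambda)\end{pmatrix},
\]
where $B\succeq0$ and we may assume that $b\ne0$ and $e\ne0$. Neither $R'$ nor $R''$ has larger rank than $R$, and $\tr R=\lambda\tr R'+(1-\lambda)\tr R''$. Let $v=1/(a\beta)$, $x=vb^T(I+vB)^{-1}b$ and $y=ve^2$, and choose $\lambda=x/(x+y)$. Then $I+vR$, $I+vR'$ and $I+vR''$ all have the determinant $(1+x+y)\det(I+vB)$.

Write $s=(s',s_d)$. Observing $R^{1/2}s+\xi$ is equivalent to observing $y_1=B^{1/2}s'+\xi_1$ and
\[
y_2=\sqrt\lambda\,\big(b^Ts'/\sqrt\lambda+\xi_2\big)+\sqrt{1-\lambda}\,\big(es_d/\sqrt{1-\lambda}+\xi_3\big).
\]
The two brackets are independent given $y_1$. For independent variables, differential entropy satisfies $h(\sqrt\lambda X_1+\sqrt{1-\lambda}X_2)\ge\lambda h(X_1)+(1-\lambda)h(X_2)$ \citep{lieb}. Applied conditionally on $y_1$, this gives $I(R)\ge\lambda I(R')+(1-\lambda)I(R'')$. Hence $\phi_\beta(R)\le\max\{\phi_\beta(R'),\phi_\beta(R'')\}$.
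\end{proof}

The last lemma uses a truncated second moment, a method applied to spiked models by \citet{banks} and \citet{pwbm}.

\begin{lemma}\label{lem:tv}
Let $s\in\RR^n$ have independent entries with a standardized law $f$ of finite fourth moment and finite differential entropy. Let $\cV\subset\RR^n$ be spanned by $s$ and $p-1$ standard Gaussian vectors, where $p/n\to\gamma>\gamma(f)$. Then the total variation distance of $\cV$ from the uniform law tends to zero.
\end{lemma}

\begin{proof}
There is no centering here, so $N=n$, $m=n-p$ and $u=s/\|s\|$. The law of $u$ is concentrated, and thus self-averaging by Lemma~\ref{lem:lip}.

\textit{Step 1: posterior draws are nearly orthogonal.} Take $\gamma'\in(\gamma(f),\gamma)$ and $m'=\lfloor(1-\gamma')n\rfloor$. At the ratio $\gamma'$ we have $\phi_\beta\le\phi_1\le0$, so Lemma~\ref{lem:var} gives $F(m',0)=o(n)$ for every $\beta<1$. In Lemma~\ref{lem:smooth}, $D(s)=nD(f)$ and $D(s')\ge nD(f')$, where $f'$ is the average of the marginal laws of $s'$. The squared Wasserstein distance between $f$ and $f'$ is at most $C_0(1-\beta)+o(1)$. Let $\beta\uparrow1$. Lower semicontinuity of $D$ and \eqref{eq:dpi} show that $D(A^0_{m'})=o(n)$.

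The increments of $j\mapsto D(A^0_j)$ are nonnegative and nondecreasing, so the increment at $m$ is $o(1)$. Let $\Pi:=\E(uu^T\mid\cV)$. Given $A_m^0$, the next row has variance $1-\|\Pi\|_{\op}$ in some direction. Its divergence from the standard Gaussian law is thus at least $\|\Pi\|_{\op}^2/4$. A draw $u'$ from the posterior therefore satisfies
\begin{equation}\label{eq:overlap}
\E(u^Tu')^2=\E\tr\Pi^2\le\E\|\Pi\|_{\op}\to0 .
\end{equation}

\textit{Step 2: a local second moment.} Let $\zeta$ be the density of $u$ relative to the uniform law on the sphere. The density $Z$ of $\cV$ is the average of $\zeta$ over the unit sphere of $\cV$. Let $\cT$ be a set with $\PP(s\in\cT)\to1$, and let $\zeta_{\cT}\le\zeta$ be the density of $u$ on the event $s\in\cT$. For $\eta>0$, let $Z_\eta$ be the average of
\[
1\{s\in\cT\}\,\zeta_{\cT}(v)\,1\{|u^Tv|\le\eta\}
\]
over unit vectors $v\in\cV$. Then $Z_\eta/Z\le1$, and $Z_\eta/Z\to1$ in probability by \eqref{eq:overlap}.

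Given $u$, a uniform unit vector $v$ of $\cV$ has the density $\kappa(u^Tv)$ relative to the uniform law on the sphere of $\RR^n$. Here $\kappa$ is the ratio of the densities of one coordinate on the spheres of $\RR^p$ and $\RR^n$, so
\[
\kappa(t)=(\sqrt\gamma+o(1))(1-t^2)^{-m/2}.
\]
Let $\tilde s$ be an independent copy of $s$ and put $t:=s^T\tilde s/(\|s\|\|\tilde s\|)$. Then
\begin{equation}\label{eq:second}
\E Z_\eta=\E\big[\kappa(t)\,1\{s,\tilde s\in\cT,\ |t|\le\eta\}\big].
\end{equation}

We choose $\cT$ and $\eta$ so that the integrand is uniformly integrable. Fix $\delta>0$ with $b:=(1-\delta)^2/(1+\delta)>a$. Let $K$ be twice the fourth moment of $f$, and let $\cT$ be defined by
\[
\|s\|^2\ge(1-\delta)n,\qquad \sum s_i^4\le Kn,\qquad \sum s_i^4\,1\{|s_i|>J\}\le\delta^2n/K,
\]
with $J$ so large that $\PP(s\in\cT)\to1$. Put $y_i=s_i\tilde s_i$. For $s,\tilde s\in\cT$ we have $\sum y_i^2\le\sum\min(y_i^2,J^4)+2\delta n$. By Hoeffding's inequality this is at most $(1+3\delta)n$ outside an event of probability $e^{-c_2n}$, for some $c_2>0$. If $\eta$ is small, that event contributes $o(1)$ to \eqref{eq:second}.

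The elementary inequality $e^{x-x^2/6}\le1+x+x^2/3$, used in this way by \citet{delyon}, gives $\E\exp(\theta\sum y_i-\theta^2\sum y_i^2/6)\le e^{n\theta^2/3}$ for all real $\theta$. Hence
\[
\PP\Big(|t|>x,\ s,\tilde s\in\cT,\ \sum y_i^2\le(1+3\delta)n\Big)\le2e^{-bnx^2/2}.
\]
For small $\eta$ and some $b'\in(a,b)$ we have $\kappa(t)\le Ce^{b'nt^2/2}$ on $|t|\le\eta$. This proves uniform integrability. Since $\sqrt n\,t$ converges in law to a standard Gaussian variable $\xi$,
\[
\E Z_\eta\to\sqrt\gamma\;\E e^{a\xi^2/2}=1 .
\]

\textit{Step 3: conclusion.} We have $\E Z^{-1}\le1$ and $\E(Z_\eta/Z)^{1/2}\to1$. It follows that $\E(Z_\eta^{1/2}-Z^{-1/2})^2\to0$. Together with $Z_\eta/Z\to1$, this gives $Z\to1$ in probability. The total variation distance is $\E(1-1/Z)_+$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ic}]
(i) Fix $k$ and laws $f_1,\ldots,f_d$ with $d^*>k$. Let $\psi_j\ge0$ be the maximum of the one-dimensional function $\phi_\beta$ for $f_j$. For $\beta$ close to one, at least $d^*$ of these numbers are positive. By Lemma~\ref{lem:diag}, the maximum of $\phi_\beta$ over matrices of rank at most $k$ is the sum of the $k$ largest $\psi_j$. This is strictly less than the unrestricted maximum $\sum_j\psi_j$.

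Consider the product laws with standardized marginals and fourth moments at most an integer $K$ that lie in a small open Wasserstein ball around $(f_1,\ldots,f_d)$. By \eqref{eq:w2}, the strict inequality persists for all mixtures of the resulting laws of $U$. Together with \eqref{eq:lower} this gives \eqref{eq:gap}. Lemma~\ref{lem:find} thus provides an extractor that succeeds throughout the ball whenever $o(n)$ variables are added. For each $d$ and $K$, separability allows us to cover all laws with $d^*>k$ by countably many such balls. Enumerate the extractors for all of them.

Given $\cV^+$, add another $\lfloor\sqrt n\rfloor$ Gaussian variables and run the first $\lfloor\log n\rfloor$ extractors on the enlarged space. Compute the statistic $T_k$ of each, with $\cV^+$ in the role of $\cV$. By Theorem~\ref{theo:exact}(ii) and the union bound, the candidate with the smallest statistic has the largest signal content up to $o_P(1)$. Project it onto $\cV^+$. This extractor does not depend on $d$ or the laws, and its signal content is bounded away from zero with probability tending to one whenever $k<d^*$. Theorem~\ref{theo:exact}(iii) proves (i).

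(ii) Replace the $d-d^*$ signals by Gaussian variables one at a time. At each step, the data space is a function of two independent objects: the other signals, and the span in $\RR^n$ of the current signal and the Gaussian columns. By Lemma~\ref{lem:tv}, the replacement changes the law of this span by $o(1)$ in total variation. The final model has $d^*$ signals. In that model $\PP(\tilde d>d^*)\le\alpha+o(1)$ by assumption, and $\PP(\hat d>d^*)\le\alpha$ by Theorem~\ref{theo:exact}(i). Both bounds carry over to the original model with an error $o(1)$.
\end{proof}

\end{document}
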